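\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\boldsymbol{\eta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assump}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Euclidean Distance Recovery Under Heterogeneous Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

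\begin{document}
\maketitle

\begin{abstract}
When the points of a high-dimensional dataset carry different amounts of noise, their pairwise distances may say little about the clean geometry. Li, Kluger, and Landa showed that two optimal assignments suffice to correct these distances, with $\ell_1$ errors that vanish as the dimension and the sample size grow. We give a shorter proof of their theorem, for the same algorithm and with the same hypotheses, rates, and probability. A single permutation, found by exchanging two values at a time, competes against both assignments, and an inner-product identity turns this comparison into the error bound. The proof needs no auxiliary assignment problem and no theorem on perfect matchings. The only result it quotes is the moment generating function bound for a scalar sub-Gaussian variable. We also verify the geometric hypothesis for low-dimensional data by comparing volumes of balls, in place of a space-filling curve. For data from a bounded Euclidean domain, this gives a constant independent of the intrinsic dimension.
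\end{abstract}

{\small\textbf{Keywords:} Euclidean distance, heterogeneous noise, optimal assignment, switching, nearest neighbors\par}

\section{Introduction}

Many methods of data analysis see a dataset only through its pairwise distances. Spectral clustering~\cite{njw}, Laplacian eigenmaps~\cite{bn}, and t-SNE~\cite{tsne} all start by deciding which observations are close to one another. When noise changes these decisions, one would like to correct the distances first, and to know how accurate the correction is.

\subsection{The influence of noise}

Let $\bx_1,\dots,\bx_n\in\R^d$ be fixed clean points. We observe $\by_i=\bx_i+\bn_i$, where the noise vectors $\bn_i$ are independent and have mean zero, but may have different distributions. For $i\neq j$, write $D_{ij}=\|\bx_i-\bx_j\|_2^2$ and $\widetilde D_{ij}=\|\by_i-\by_j\|_2^2$. Expanding the square gives
\begin{equation}\label{eq:model}
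\widetilde D_{ij}=D_{ij}+r_i+r_j+\epsilon_{ij},
\qquad r_i=\|\bn_i\|_2^2,
\qquad \epsilon_{ij}=2\langle\bx_i-\bx_j,\bn_i-\bn_j\rangle-2\langle\bn_i,\bn_j\rangle .
\end{equation}
If the noise is spread over many directions, the cross terms $\epsilon_{ij}$ are small. The noise magnitudes $r_i$ can still be large and unequal, so that a point with little noise looks like a neighbor of all the others. Correcting the distances thus comes down to estimating $\br=(r_1,\dots,r_n)$.

Li, Kluger, and Landa~\cite{lkl} estimate $\br$ by solving two linear sum assignment problems (Algorithm~\ref{alg} below). Their main theorem~\cite[Theorem~3.6]{lkl} bounds the average errors of the estimated magnitudes and the corrected distances. It applies to sub-Gaussian noise and to clean data that can be divided into tight blocks of at least four points.

\subsection{Our contributions}

We give a shorter proof of that theorem at full strength (Theorem~\ref{thm:main}). We keep three ideas of~\cite{lkl}: the magnitudes $r_i$ contribute equally to the cost of every permutation, a permutation that stays within the blocks has small clean cost, and a union bound controls all the cross terms.

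The original argument treats the two rounds of the algorithm separately and introduces an auxiliary assignment problem on the clean data for each. It bounds the first clean optimum with a block-cyclic permutation. It bounds the second by forming a bipartite graph on each block and quoting a minimum-degree theorem on perfect matchings. It then transfers each bound to the corresponding noisy problem, and estimates a third sum of distances, between the two neighbors of each point. The tail bounds for the cross terms are quoted from the supplement of~\cite{lc}.

We simplify this in three ways.
\begin{enumerate}
\item \emph{One competitor for both rounds.} A permutation that is feasible in the second round is also feasible in the first. We insert one such permutation directly into both noisy problems. This removes the two auxiliary problems and the block-cyclic construction. Its existence follows from one exchange of two values (Lemma~\ref{lem:switch}), so matching theory is not needed either.
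\item \emph{No third sum.} The clean part of the error in $r_i$ is the inner product of the two assigned displacements. The two assignment costs therefore bound it directly, and the coefficient of the geometric term drops from $3$ to $1$.
\item \emph{One exponential moment.} The tail bound for $\epsilon_{ij}$ follows from Markov's inequality with a single exponent that serves for every deviation level (Lemma~\ref{lem:noise}).
\end{enumerate}
The complete proof consists of the identities~\eqref{eq:invariance} and~\eqref{eq:inner} together with Appendices~\ref{app:switch}--\ref{app:main}.

To obtain rates in terms of the intrinsic dimension $m$, the authors of~\cite{lkl} also show that low-dimensional data admit tight blocks. They order the points along an $m$-dimensional Hilbert curve and use its H\"older continuity. We prove these companion results by a volume comparison and a greedy grouping (Theorem~\ref{thm:partition} and Corollary~\ref{cor:manifold}). For bounded domains, this also removes a factor of $m$ from the constant.

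\subsection{Related work}

El Karoui~\cite{ek} analyzed kernel matrices under high-dimensional noise. For unequal noise magnitudes, Landa, Coifman, and Kluger~\cite{lck} proved that the doubly stochastic normalization of the Gaussian kernel is robust, and Landa and Cheng~\cite{lc} derived estimators of $r_i$ and $D_{ij}$ from it. The closest work is~\cite{lkl}, to which the algorithm, the assumptions, and the recovery theorem are due. We know of no other proof of that theorem.

Our tools are classical. The conclusion of Lemma~\ref{lem:switch} already appears within the proof of~\cite[Lemma~3.5]{lkl}. We prove it by a switching argument of the kind Sauer and Spencer~\cite{ss} used to pack graphs. The auxiliary Gaussian vector in Lemma~\ref{lem:noise} is a standard device for quadratic and bilinear forms; see Hsu, Kakade, and Zhang~\cite{hkz} and Vershynin~\cite[Section~6.2]{hdp}.

The two geometric lemmas also have precedents. Lemma~\ref{lem:packing} is a familiar kind of bound on power sums of nearest-neighbor distances; see Liiti\"ainen, Lendasse, and Corona~\cite{llc}. The selection rule in Lemma~\ref{lem:grouping} is a variant of Vitali's covering argument, used for the density nets of Chan, Dinitz, and Gupta~\cite{cdg}. Epasto, Mahdian, Mirrokni, and Zhong~\cite[Section~3.3]{emmz} give similar pointwise guarantees for clustering with a minimum cluster size. We prove all four lemmas in the form in which we use them.

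\section{Geometry recovery via a single competing assignment}\label{sec:method}

This section recalls the algorithm and derives the two identities on which the proof rests. Algorithm~\ref{alg} is Algorithm~1 of~\cite{lkl}, with its infinite costs written as constraints. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{Distance recovery by two assignments (Li, Kluger, and Landa~\cite{lkl})}\label{alg}
\begin{algorithmic}[1]
\State Let $\sigma_1$ minimize $\sum_i\widetilde D_{i\sigma(i)}$ over permutations $\sigma$ of $[n]$ with $\sigma(i)\neq i$ for all $i$.
\State Let $\sigma_2$ minimize $\sum_i\widetilde D_{i\sigma(i)}$ over permutations $\sigma$ of $[n]$ with $\sigma(i)\notin\{i,\sigma_1(i)\}$ for all $i$.
\State For each $i$, set $\hat r_i=\frac12\big(\widetilde D_{i\sigma_1(i)}+\widetilde D_{i\sigma_2(i)}-\widetilde D_{\sigma_1(i)\sigma_2(i)}\big)$.
\State For $i\neq j$, set $\hat D_{ij}=\widetilde D_{ij}-\hat r_i-\hat r_j$.
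\end{algorithmic}
\end{algorithm}

The first identity is the invariance that motivates the algorithm in~\cite{lkl}. Summing~\eqref{eq:model} along a permutation $\sigma$ without fixed points gives
\begin{equation}\label{eq:invariance}
\sum_{i=1}^n\widetilde D_{i\sigma(i)}=\sum_{i=1}^nD_{i\sigma(i)}+\sum_{i=1}^n\epsilon_{i\sigma(i)}+2\sum_{i=1}^nr_i .
\end{equation}
The last term does not depend on $\sigma$. Hence, up to cross terms, a minimizer of the noisy cost has clean cost no larger than that of any feasible competitor.

The second identity describes the error. Put $j=\sigma_1(i)$ and $k=\sigma_2(i)$, so that $i,j,k$ are distinct. The law of cosines reads $D_{ij}+D_{ik}-D_{jk}=2\langle\bx_i-\bx_j,\bx_i-\bx_k\rangle$. Substituting~\eqref{eq:model} into the definition of $\hat r_i$ therefore gives
\begin{equation}\label{eq:inner}
\hat r_i-r_i=\langle\bx_i-\bx_j,\bx_i-\bx_k\rangle+\tfrac12(\epsilon_{ij}+\epsilon_{ik}-\epsilon_{jk}).
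\end{equation}
The inner product is at most $\frac12(D_{ij}+D_{ik})$ in absolute value. Thus, up to cross terms, $\|\hat\br-\br\|_1$ is at most the clean cost of any one permutation that is feasible in both rounds. What remains is to find a cheap one and to bound the cross terms.

\section{Theoretical guarantees}\label{sec:theory}

We first state the two assumptions of~\cite{lkl} and the geometric results that verify the second. We then state the lemma that supplies the competitor, followed by the main theorem. The proofs are in the appendices. The proof of the main theorem is independent of the geometric results.

For a real random variable $\xi$, let $\|\xi\|_{\psi_2}=\inf\{s>0:\Ex e^{\xi^2/s^2}\le2\}$. For a random vector $\bn$, let $\|\bn\|_{\psi_2}=\sup_{\|\bu\|_2=1}\|\langle\bu,\bn\rangle\|_{\psi_2}$. We use the standard fact~\cite[Proposition~2.5.2]{hdp} that there is an absolute constant $C_0\ge1$ such that every mean-zero sub-Gaussian $\xi$ satisfies
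\begin{equation}\label{eq:scalar}
\Ex e^{\xi}\le\exp\big(C_0^2\|\xi\|_{\psi_2}^2/2\big).
\end{equation}

\begin{assump}\label{as:noise}
For some deterministic $R_d>0$, we have $\|\bx_i\|_2\le R_d$ for all $i$. The relative noise level $E:=\max_i\|\bn_i\|_{\psi_2}/R_d$ is at most $C/(d^{1/4}\sqrt{\log d})$, where $C$ is an absolute constant.
\end{assump}

The noise enters the error bounds through
\[
\cE(d):=\sqrt{\log d}\,\max\{E,E^2\sqrt d\}.
\]
The upper bound on $E$ ensures that $\cE(d)\to0$ as $d\to\infty$. Our proofs do not otherwise use it.

\begin{definition}
A partition $\cP$ of $[n]$ is \emph{admissible} if each of its blocks has at least four elements. The diameter of a block $P$ is $\diam(P)=\max_{i,j\in P}\|\bx_i-\bx_j\|_2$, and we write
\[
\Delta(\cP):=\frac1n\sum_{P\in\cP}|P|\diam(P)^2 .
\]
\end{definition}

We partition indices rather than points so that clean points may coincide.

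\begin{assump}\label{as:blocks}
For constants $c\ge0$ and $\alpha>0$, there is an admissible partition $\cP$ with $\Delta(\cP)\le cR_d^2n^{-\alpha}$.
\end{assump}

The next two results show that this holds for arbitrary point sets of low intrinsic dimension. They correspond to Theorem~3.3 and Corollary~3.4 of~\cite{lkl}; in the former, $c$ is of order $m\kappa_0^2$.

\begin{theorem}\label{thm:partition}
Let $\Omega\subset\R^m$ be bounded. Suppose that $\varphi:\Omega\to\R^d$ satisfies
\begin{equation}\label{eq:bilip}
\|\varphi(\bz)\|_2\le R_d,\qquad
a\|\bz-\bz'\|_2\le\|\varphi(\bz)-\varphi(\bz')\|_2\le b\|\bz-\bz'\|_2
\qquad(\bz,\bz'\in\Omega),
\end{equation}
where $0<a\le b\le\kappa_0a$. Then, for any $n\ge4$ and any $\bz_1,\dots,\bz_n\in\Omega$, the points $\bx_i=\varphi(\bz_i)$ satisfy Assumption~\ref{as:blocks} with $\alpha=\min\{2/m,1\}$ and $c=6048\,\kappa_0^2$.
\end{theorem}

\begin{corollary}\label{cor:manifold}
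In Theorem~\ref{thm:partition}, replace $\Omega$ by a compact $C^1$ submanifold $\cM$ of a Euclidean space, of dimension $m\ge1$, with or without boundary. Then the conclusion holds with the same $\alpha$ and with $c=C_{\cM}\kappa_0^2$, where $C_{\cM}$ depends only on $\cM$.
\end{corollary}

We now return to the algorithm. Call a permutation \emph{block-preserving} if it maps each block of $\cP$ onto itself. The following lemma, applied with $\pi=\sigma_1$, provides the competitor.

\begin{lemma}\label{lem:switch}
For every admissible partition $\cP$ and every permutation $\pi$ of $[n]$, there is a block-preserving permutation $\tau$ with $\tau(i)\notin\{i,\pi(i)\}$ for all $i$.
\end{lemma}

In particular, both rounds of Algorithm~\ref{alg} are feasible when $n\ge4$. We can now state the main theorem.

\begin{theorem}[Li, Kluger, and Landa {\cite[Theorem~3.6]{lkl}}, with explicit constants]\label{thm:main}
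Suppose that Assumptions~\ref{as:noise} and~\ref{as:blocks} hold, and let $n\ge4$, $d\ge2$, and $t\ge1$. With probability at least $1-n(n-1)d^{-t}$, the output of Algorithm~\ref{alg} satisfies both
\begin{align}
\frac{1}{nR_d^2}\|\hat\br-\br\|_1&\le84\,C_0^2\,t\,\cE(d)+c\,n^{-\alpha},\label{eq:main1}\\
\frac{1}{n(n-1)R_d^2}\sum_{i=1}^n\sum_{j\neq i}|\hat D_{ij}-D_{ij}|&\le192\,C_0^2\,t\,\cE(d)+2c\,n^{-\alpha}.\label{eq:main2}
\end{align}
\end{theorem}

The statement in~\cite{lkl} bounds these errors by $C'(t\cE(d)+n^{-\alpha})$ and $C''(t\cE(d)+n^{-\alpha})$ for sufficiently large $n$, $d$, and $t$. It follows by taking $C'=\max\{84C_0^2,c\}$ and $C''=\max\{192C_0^2,2c\}$. The operator-norm bound for Gaussian kernels in~\cite[Corollary~3.7]{lkl} is deduced there from the distance bound alone, and that deduction is unchanged.

\section{Discussion}

The proof uses optimality only once, against one permutation. It therefore also covers inexact solvers: if each round returns a feasible permutation whose cost is within $n\gamma$ of the minimum, then Appendix~\ref{app:main} applies with $\Delta+\gamma$ in place of $\Delta$.

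The geometric argument also clarifies Assumption~\ref{as:blocks}. Let $\rho_i$ be the distance from $\bx_i$ to its third nearest neighbor. In an admissible partition, the block containing $i$ has diameter at least $\rho_i$. Together with Lemma~\ref{lem:grouping}, this shows that the least possible $\Delta(\cP)$ lies between $\frac1n\sum_i\rho_i^2$ and $\frac{56}{n}\sum_i\rho_i^2$. Up to a constant factor, the assumption is thus a bound on the mean squared distance to the third nearest neighbor. Our argument controls only average errors, and it does not address the question of $\ell_\infty$ bounds raised in~\cite{lkl}.

\begin{appendices}

\section{Supporting Lemmas for Theorem~\ref{thm:partition} and Corollary~\ref{cor:manifold}}\label{app:geometry}

For a list of $n\ge4$ points, the \emph{radius} $\rho_i$ is the third smallest of the $n-1$ distances from the $i$th point to the others, counted with multiplicity. Thus at most two other points are at distance less than $\rho_i$, and at least three are at distance at most $\rho_i$. Adding points to the list does not increase any radius, and an $L$-Lipschitz map multiplies each radius by at most $L$.

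\begin{lemma}\label{lem:packing}
The radii of $n\ge4$ points $\bz_1,\dots,\bz_n\in\R^m$ with pairwise distances at most $\delta$ satisfy $\sum_i\rho_i^2\le27\,\delta^2n^{1-\alpha}$, where $\alpha=\min\{2/m,1\}$.
\end{lemma}

\begin{proof}
By viewing $\R$ as a line in $\R^2$, we may assume $m\ge2$. Consider the open balls with centers $\bz_i$ and radii $\rho_i/2$. No four of them share a point. Otherwise, if the ball about $\bz_i$ were the largest of the four, the other three centers would be at distance less than $\rho_i$ from $\bz_i$. All the balls lie within distance $3\delta/2$ of $\bz_1$, so comparing volumes gives $\sum_i\rho_i^m\le3(3\delta)^m$. By Jensen's inequality,
\[
\frac1n\sum_i\rho_i^2\le\Big(\frac1n\sum_i\rho_i^m\Big)^{2/m}\le9\delta^2(3/n)^{2/m}\le27\,\delta^2n^{-2/m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:grouping}
Any $n\ge4$ points $\bx_1,\dots,\bx_n$ with radii $\rho_i$ have an admissible partition $\cP$ with $\Delta(\cP)\le\frac{56}{n}\sum_i\rho_i^2$.
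\end{lemma}

\begin{proof}
Scan the indices in order of nondecreasing radius. Declare $i$ a \emph{center} if $\|\bx_i-\bx_s\|_2>2\rho_i$ for every earlier center $s$. When the scan is finished, attach every index to a nearest center. Then each point $\bx_i$ is within $2\rho_i$ of its center.

By the order of the scan, distinct centers $s,s'$ are more than $2\max\{\rho_s,\rho_{s'}\}$ apart. Hence every point within $\rho_s$ of a center $s$ is attached to $s$. Each center therefore receives at least four indices, including itself. Cut each such group into blocks of sizes between $4$ and $7$. Distinct indices $i,j$ in a block $P$ share a center, so
\[
\|\bx_i-\bx_j\|_2^2\le(2\rho_i+2\rho_j)^2\le8\sum_{l\in P}\rho_l^2 .
\]
Thus $|P|\diam(P)^2\le56\sum_{l\in P}\rho_l^2$, and summing over the blocks proves the claim.
\end{proof}

\section{Proofs of Theorem~\ref{thm:partition} and Corollary~\ref{cor:manifold}}

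\begin{proof}[Proof of Theorem~\ref{thm:partition}]
By~\eqref{eq:bilip}, the points $\bz_i$ have pairwise distances at most $2R_d/a$. Apply Lemma~\ref{lem:packing} to the $\bz_i$ and Lemma~\ref{lem:grouping} to the $\bx_i$. Since $\varphi$ is $b$-Lipschitz, we obtain an admissible partition with
\[
\Delta(\cP)\le56\cdot27\,b^2(2R_d/a)^2n^{-\alpha}\le6048\,\kappa_0^2R_d^2n^{-\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
Every point of $\cM$ has a neighborhood in $\cM$ that is the image of a closed ball or half-ball of $\R^m$ under a $C^1$ map. Such a map is Lipschitz because its domain is compact and convex. By compactness and rescaling, $\cM$ is a union of $N$ pieces, each an $L$-Lipschitz image of a subset of $\R^m$ of diameter at most $1$. Here $N$ and $L$ depend only on $\cM$, and we may take $L\ge\diam(\cM)$.

Assign each $\bz_i$ to one piece containing it, and let $\rho_i$ be its radius in the full list $\bz_1,\dots,\bz_n$. A piece with at least four points contributes at most $27L^2n^{1-\alpha}$ to $\sum_i\rho_i^2$, by Lemma~\ref{lem:packing} applied to preimages of those points. Any other piece contributes at most $3L^2$. Hence $\sum_i\rho_i^2\le27NL^2n^{1-\alpha}$. Since $\varphi$ is $b$-Lipschitz, Lemma~\ref{lem:grouping} gives $\Delta(\cP)\le56\cdot27\,NL^2b^2n^{-\alpha}$. Finally, \eqref{eq:bilip} gives $b\le\kappa_0a\le2\kappa_0R_d/\diam(\cM)$, so we may take $C_{\cM}=6048\,NL^2/\diam(\cM)^2$.
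\end{proof}

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

\begin{proof}
Call $i$ a \emph{conflict} of $\tau$ if $\tau(i)\in\{i,\pi(i)\}$. Choose a block-preserving permutation $\tau$ with as few conflicts as possible, and suppose that $i$ is one of them. The sets
\[
\big\{j:\tau(j)\in\{i,\pi(i)\}\big\}\qquad\text{and}\qquad\big\{j:\tau(i)\in\{j,\pi(j)\}\big\}
\]
have at most two elements each, and both contain $i$. Their union has at most three elements, so some $j$ in the block of $i$ lies in neither. Exchange the values $\tau(i)$ and $\tau(j)$. The new permutation is block-preserving, has no conflict at $i$ or $j$, and is unchanged elsewhere. This contradicts the choice of $\tau$.
\end{proof}

\section{Supporting Lemma for Theorem~\ref{thm:main}}\label{app:noise}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:noise}, for all $d\ge2$, $t\ge1$, and $i\neq j$,
\[
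\Pr\big\{|\epsilon_{ij}|>24\,C_0^2\,tR_d^2\,\cE(d)\big\}\le d^{-t}.
\]
\end{lemma}

\begin{proof}
Rescale so that $R_d=1$. We may assume $E>0$, since otherwise $\epsilon_{ij}=0$ almost surely. With $K=C_0E$, inequality~\eqref{eq:scalar} gives
\begin{equation}\label{eq:mgf}
\Ex e^{\langle\bu,\bn_l\rangle}\le e^{K^2\|\bu\|_2^2/2}\qquad(\bu\in\R^d,\ l\in[n]).
\end{equation}
Set $\lambda=\log d/(C_0^2\cE(d))$. By the definition of $\cE(d)$, we have $\lambda^2K^2\le\log d$ and $\lambda^2K^4\le(\log d)/d\le\frac12$.

Write $\epsilon_{ij}/4=(U+V)/2$, where $U=\langle\bx_i-\bx_j,\bn_i-\bn_j\rangle$ and $V=-\langle\bn_i,\bn_j\rangle$. Since $\|\bx_i-\bx_j\|_2\le2$, independence and~\eqref{eq:mgf} give $\Ex e^{\pm\lambda U}\le e^{4\lambda^2K^2}\le d^4$. For $V$, let $\bg\sim\mathcal N(\mathbf 0,\mathbf I_d)$ be independent of the noise. Applying~\eqref{eq:mgf} first to $\bn_i$ given $\bn_j$, and then to $\bn_j$ given $\bg$, we get
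\[
\Ex e^{\pm\lambda V}\le\Ex e^{\lambda^2K^2\|\bn_j\|_2^2/2}
=\Ex e^{\lambda K\langle\bg,\bn_j\rangle}
\le\Ex e^{\lambda^2K^4\|\bg\|_2^2/2}
=(1-\lambda^2K^4)^{-d/2}\le d .
\]
The two equalities are Gaussian integrals, and the last step uses $(1-s)^{-1}\le e^{2s}$ for $0\le s\le\frac12$. By $e^{|s|}\le e^s+e^{-s}$ and convexity of the exponential, $\Ex e^{\lambda|\epsilon_{ij}|/4}\le d^4+d\le d^5$. Markov's inequality now bounds the probability in question by $d^5e^{-6\lambda C_0^2t\cE(d)}=d^{5-6t}\le d^{-t}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\cP$ be the partition in Assumption~\ref{as:blocks}, and put $\Delta=\Delta(\cP)$ and $B=\max_{i\neq j}|\epsilon_{ij}|$. Fix any realization of the noise, and take $\tau$ from Lemma~\ref{lem:switch} with $\pi=\sigma_1$. Then $\tau$ is feasible in both rounds, so neither $\sigma_1$ nor $\sigma_2$ has a larger noisy cost than $\tau$. By~\eqref{eq:invariance}, and because $\tau$ is block-preserving,
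\[
\frac1n\sum_iD_{i\sigma_\ell(i)}\le\frac1n\sum_iD_{i\tau(i)}+2B\le\Delta+2B\qquad(\ell=1,2).
\]
Hence, by~\eqref{eq:inner},
\[
\frac1n\|\hat\br-\br\|_1\le\frac1{2n}\sum_i\big(D_{i\sigma_1(i)}+D_{i\sigma_2(i)}\big)+\frac32B\le\Delta+\frac72B .
\]
By~\eqref{eq:model}, $\hat D_{ij}-D_{ij}=(r_i-\hat r_i)+(r_j-\hat r_j)+\epsilon_{ij}$, and so
\[
\frac1{n(n-1)}\sum_{i=1}^n\sum_{j\neq i}|\hat D_{ij}-D_{ij}|\le\frac2n\|\hat\br-\br\|_1+B\le2\Delta+8B .
\]
Assumption~\ref{as:blocks} gives $\Delta\le cR_d^2n^{-\alpha}$. Lemma~\ref{lem:noise} and a union bound give $B\le24C_0^2tR_d^2\cE(d)$ with probability at least $1-n(n-1)d^{-t}$. Substituting these two bounds yields~\eqref{eq:main1} and~\eqref{eq:main2}.
\end{proof}

\end{appendices}

\end{document}
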